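\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\vspace{1ex}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}

\title{Reversible Tasks and Irreversible Machines:\\
Trading Time for Energy in On-Line Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task in which every request permutes the possible states can be served
forever without erasing a bit. We show that serving it fast can cost
energy. The setting is on-line computation in bounded memory: a request
may be inspected freely while it is served, but not afterwards.
For the task of flipping named bits in a table of $n$ bits we determine
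the trade-off on multitape Turing machines. At amortized time $t$ per
request, with $c\log^2 n\le t\le n$, the least number of bits erased per
request is
\[ \log (n/t)+\log\log (2n/t), \]
up to an additive constant depending on the size of the machine.
Thus a machine that never erases needs time $\Theta(n)$ where
$O(\log^2 n)$ suffices otherwise. No oracle or complexity assumption is
used, and the table may be represented in any way. A weaker bound holds
for two-way input with few head reversals. Assuming Landauer's principle,
any error-free finite device, classical or quantum, in which a request
influences only $M$ qubits while it is served dissipates in the long run
at least $kT\ln(n/4M)$ per random request to the table. Finally we give
two extreme trade-offs, one for an explicit task on tapes and one for
almost all tasks with four requests in the cell-probe model.
\end{abstract}

\section{Introduction}

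A computer at temperature $T$ pays at least $kT\ln 2$ in heat for each bit
it erases, where $k$ is Boltzmann's constant \cite{La61}. Logically
reversible steps carry no such charge, and every computation can be made
reversible \cite{Be73}. The issue is how much time and memory it takes to
avoid the charge.

Li and Vit\'anyi \cite{LV96} proposed to count erased bits as a resource
and to find the rates at which other resources can be exchanged for it.
For time they proved that an exchange exists: certain strings become
cheaper to erase at each of a sequence of growing time bounds. Their
strings come from diagonalization and their time bounds are exponential.
One would like to have an ordinary problem, feasible running times, and
the actual rate of exchange.

If the input stays available throughout, little can be gained by erasing.
Bennett \cite{Be89} turns a computation with $\tau$ steps and space $S$
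into a reversible one, which retains the input, with $O(\tau^{1+\epsilon})$
steps and space $O(S\log\tau)$. But many computers do not work on one fixed
input. They hold a state and serve a stream of requests far longer than
their memory.

A simple example is the {\em tally}. Its state is a table of $n$ bits, and
a request names a bit which is to be flipped. Given the request, the old
and the new table determine each other, so the task loses no information.
A Turing machine can walk to the bit, flip it and walk back, in time $O(n)$
and without erasure. A faster machine collects $n$ requests, sorts them,
and applies them in one sweep, at $O(\log^2 n)$ steps per request. It is
then left with a record of the requests, which it must erase.

One may hope that a better representation gives the speed of the second
machine without its heat. We prove that none does, and we find the whole
curve between the two machines. Roughly, each further bit erased per
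request halves the time, and nothing does better.

\subsection{Outline of the Paper}

{\bf On-line computation.}
Section~\ref{s.online} defines reversible tasks and proves one inequality
for all of them. A fast machine changes only a small part of its memory
during a request. If small sets of task states expand, then the
configurations before and after the request must between them give away
much about it. For random requests this information has to be erased.

{\bf Time-irreversibility trade-off.}
Theorem~\ref{t.tally} is the main result. For on-line multitape Turing
machines with bounded memory, the optimal number of bits erased per request
to the tally is $\log(n/t)+\log\log(2n/t)\pm O(1)$ at every amortized time
$t$ between $c\log^2n$ and $n$. Additional memory only postpones erasure,
bit for bit. This gives a time-irreversibility hierarchy within polynomial
time, and an exponential gap in time per request between reversible and
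irreversible on-line machines.

{\bf Rereading.}
Theorem~\ref{t.twoway} extends the lower bound, with some loss, to machines
with a two-way input tape. The loss depends on the number of head reversals
and on how often the input is read.

{\bf Physical devices.}
Theorem~\ref{t.phys} drops the tapes. It applies to finite classical or
quantum devices, with any amount of parallel background work and with small
error probability, provided a request influences at most $M$ qubits while
it is served. Given Landauer's principle, an error-free device dissipates
in the long run at least $kT\ln(n/4M)$ per random request to the tally.
On a $d$-dimensional lattice with local interactions, a request which is
present for $t$ steps has $M=O(t^d)$. So a finite signal speed can force a
logically reversible task to produce heat.

{\bf Extreme trade-offs.}
For an explicit task with one-bit requests and $O(n)$-bit states, on-line
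machines with linear tapes and bounded memory must erase $1-o(1)$ bits per
request at every amortized time $o(n)$, although one bit suffices at
polylogarithmic time. With random access to cells of $w$ bits, where
$\log n\le w\le n/100$, almost all tasks with four requests and $2^n$
states need $\Omega(n/w)$ probes per request without erasure, and $O(1)$
with it.

These results do not concern off-line simulation with unrestricted access
to the input. In particular they do not decide whether Bennett's simulation
is optimal in polynomial time.

\subsection{Previous Work}

The exchange of space for erasures in Bennett's pebble game was studied in
\cite{LV96}, and optimal schedules with priced moves were found in
\cite{TS26}. Outside the pebble game, reversibility costs no extra space if
exponential time is allowed \cite{LMT00}. Frank and Ammer \cite{FA17} show
relative to an oracle that linear-time reversible simulation needs a
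logarithmic factor in space, and give a variant with a read-only
random-access input. Demaine et al.\ \cite{DLMT16} develop algorithms and
data structures that erase little, and leave lower bounds on the
time-space-energy trade-off as an open direction.

It is known that one-way input can force erasure. Reversible finite
automata do not accept all regular languages \cite{Pi87}, and the necessary
erasure was quantified in \cite{YKUS22}. There the cause is that the task
merges states, and time plays no part. Our tasks never merge states.
Representing each state by a unique configuration, as in strongly history
independent data structures \cite{NT01}, is known to cost time in
comparison models \cite{BP06}. Our machines may have many configurations
for each state, and may erase.

In physics, Still et al.\ \cite{SSBC12} equate dissipation with the
information a system holds about past inputs that does not predict future
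ones. The proof of Theorem~\ref{t.phys} starts from this identity. What we
add is that a fast device cannot avoid holding such information. Boyd et
al.\ \cite{BMC18} compute the cost of a given local operation on a
correlated system, whereas we minimize over all representations. Earley
\cite{Ea22} derives a speed-dependent dissipation from thermal coupling, a
different mechanism.

Adding a forward and a backward description length is the idea behind the
sum distance of \cite{BGLVZ98,LV96}. Bounding entropy by a spectral radius
goes back to Avez \cite{Av76}. Batching of updates is standard, see
\cite{Ar03}. Other borrowed tools are credited where they are used.

\section{On-Line Computation}\label{s.online}

\subsection{Reversible Tasks and Irreversibility Cost}

Logarithms are binary.

\begin{definition}\rm
A {\em reversible task} consists of a finite set $X$ of states, an initial
state $x_0$, a set $\Sigma$ of $m$ requests, and a permutation $\pi_u$ of
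$X$ for each $u\in\Sigma$. A sequence $\bu=u_1\ldots u_N$ leads through the
states $x_i=\pi_{u_i}(x_{i-1})$.
\end{definition}

A deterministic {\em on-line machine} starts in a configuration $\gamma_0$,
which may be prepared for the task in any way. It is shown $u_i$, passes
from $\gamma_{i-1}$ to $\gamma_i$, and asks for the next request. At that
moment $u_i$ disappears, at no cost to the machine. The machine {\em keeps}
the task if there is a function $\xi$ with $x_i=\xi(\gamma_i)$ for all
$\bu$ and $i$. We do not require $\xi$ to be easy to compute.

To count erasures, think of each erased bit as appended to a garbage string
$G$ which the machine never reads. Apart from this the machine is
reversible: for each $u$, the map from the pair $(\gamma,G)$ before the
request to the pair after it is one-to-one. This holds for a Turing machine
which becomes reversible in the sense of \cite{Be73} when each erasure is
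replaced by a transfer to a write-only tape. An ordinary machine can be put
in this form at $O(1)$ erased bits per step.

\begin{definition}\rm
The {\em irreversibility cost} $E=E(\bu)$ is the number of bits erased on
$\bu$. The {\em erasure rate} is
$\limsup_{N\to\infty}\max_{\bu\in\Sigma^N}E(\bu)/N$.
The machine uses {\em space} $s$ on $\Sigma^N$ if at most $2^s$
configurations occur between requests, and has {\em bounded memory} if one
$s$ serves for all $N$. It has {\em amortized time} $t$ if every sequence
of $N$ requests takes at most $tN$ steps, for all $N$. We take $t$ to be a
positive integer.
\end{definition}

Our Turing machines have finitely many work tapes of dimension $d$, with
one head each. Unless stated otherwise, $d=1$. The current request is on a
read-only tape whose head is at its origin between requests. The letter $c$
and the $O$-notation stand for constants which depend at most on $d$ and on
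the {\em size} of the machine, that is, its numbers of tapes, symbols and
control states.

The property of a task which matters is the expansion of its small sets.
Let $P$ be the doubly stochastic matrix
$P(x,y)=|\{u:\pi_u(x)=y\}|/m$, and let $P_{A,B}$ be its submatrix with rows
$A$ and columns $B$. Using the operator norm, put
\[ \lambda(M)=\max_{|A|,|B|\le 2^M}\|P_{A,B}\|, \qquad
   \eta(M)=2\log\frac1{\lambda(M)} . \]
The function $\eta$ is nonnegative and nonincreasing. The first lemma says
that a request which leads from one small set to another is easy to guess
from one of its two ends.

\begin{lemma}\label{l.guess}
Let $A,B\subseteq X$ have at most $2^M$ elements each. There are numbers
$a(u|x)\ge0$ and $b(u|y)\ge0$, for $x\in A$ and $y\in B$, such that
$\sum_u a(u|x)\le1$, $\sum_u b(u|y)\le1$, and
\[ a(u|x)\,b(u|y)\ge (m\lambda(M))^{-2}\quad\mbox{whenever } y=\pi_u(x).\]
\end{lemma}

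\begin{proof}
Consider a connected component, with at least one edge, of the bipartite
graph of $P_{A,B}$. By the Perron-Frobenius theorem its matrix $P'$ has
positive vectors $\alpha,\beta$ with $P'\beta=\mu\alpha$ and
$P'^{\top}\alpha=\mu\beta$, where $0<\mu\le\lambda(M)$. For $x$ and
$y=\pi_u(x)$ in the component put
\[ a(u|x)=\frac{\beta(y)}{m\mu\,\alpha(x)},\qquad
   b(u|y)=\frac{\alpha(x)}{m\mu\,\beta(y)} , \]
and let all other values be zero. The second definition is unambiguous
because $\pi_u$ is a permutation. The two eigenvector equations say that
the sums are $1$, and the product is $(m\mu)^{-2}$.
\end{proof}

Expansion can be estimated from return probabilities. Let $\theta_r$ be the
largest entry of $(PP^{\top})^r$, for an integer $r\ge1$.

\begin{lemma}\label{l.return}
Let $f,g$ map $X$ into a real inner product space, with
$\sum_x\|f(x)\|^2\le1$, $\sum_y\|g(y)\|^2\le1$, and
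$\langle f(x),f(x')\rangle\ge0$ for all $x,x'$. Then
\[ \Big|\sum_{x,y}P(x,y)\langle f(x),g(y)\rangle\Big|^{2r}
   \le \theta_r\Big\|\sum_x f(x)\Big\|^2 . \]
In particular $\eta(M)\ge(\log(1/\theta_r)-M)/r$.
\end{lemma}

\begin{proof}
By Cauchy-Schwarz the left side is at most $\langle f,PP^{\top}f\rangle^r$.
Jensen's inequality, applied to the spectral decomposition of $PP^{\top}$,
bounds this by
\[ \langle f,(PP^{\top})^rf\rangle\le
   \theta_r\sum_{x,x'}\langle f(x),f(x')\rangle . \]
For the last assertion take for $f,g$ nonnegative unit vectors attaining
$\|P_{A,B}\|$. Then $(\sum_x f(x))^2\le|A|\le2^M$.
\end{proof}

\subsection{Describing the Requests in Both Directions}

We state the basic inequality in a form which also covers two-way input.

\begin{definition}\rm
A {\em trace} assigns to each $\bu\in\Sigma^N$ elements
$\gamma_0,\ldots,\gamma_N$ of a finite set $\Gamma$, and two binary strings
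$p$ and $q$, each ranging over a prefix-free set, such that for every $i$:
\begin{itemize}
\item[(a)] $x_i$ is determined by $\gamma_i$;
\item[(b)] $\gamma_i$ is determined by $p$ and $u_1\ldots u_i$;
\item[(c)] $\gamma_i$ is determined by $q$ and $u_{i+1}\ldots u_N$.
\end{itemize}
\end{definition}

The configurations of an on-line machine which keeps the task form a trace.
Here $p$ is empty, and $q$ gives $\gamma_N$ and the garbage string in
self-delimiting form. Condition (c) follows by running the machine
backward, and
\begin{equation}\label{e.q}
|p|+|q|\le E+s+2\log(E+1)+2 .
\end{equation}

Fix any probability distribution on the partitions of $\Gamma$, and write
$[\gamma]$ for the class of $\gamma$ in the random partition. Define
\[ \kappa_i=\Ex\left[\frac{{\bf 1}\{[\gamma_{i-1}]=[\gamma_i]\}}
   {\lambda(\log|[\gamma_i]|)}\right], \]
where the expectation is over the partition only. This number is large if
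the $i$th step is likely to stay inside a small class.

\begin{theorem}[Two-sided description]\label{t.basic}
For every trace, every distribution on partitions and every $\delta>0$,
all but a fraction $2^{1-\delta}$ of the sequences in $\Sigma^N$ satisfy
\[ |p|+|q|\ge\sum_{i=1}^N 2\log\kappa_i-2\delta . \]
\end{theorem}

\begin{proof}
By (a) we can write $x_i=\xi_i(\gamma_i)$ with $\xi_i:\Gamma\to X$.
For each $i$ and each nonempty $K\subseteq\Gamma$, apply
Lemma~\ref{l.guess} with $A=\xi_{i-1}(K)$, $B=\xi_i(K)$ and $M=\log|K|$.
Call the results $a_{i,K}$ and $b_{i,K}$, and average them:
\[ \bar a_i(u|\gamma)=\Ex\,a_{i,[\gamma]}(u|\xi_{i-1}(\gamma)),\qquad
   \bar b_i(u|\gamma)=\Ex\,b_{i,[\gamma]}(u|\xi_i(\gamma)). \]
Each sums to at most $1$ over $u$. By Cauchy-Schwarz and the lemma,
\begin{equation}\label{e.cs}
\bar a_i(u_i|\gamma_{i-1})\,\bar b_i(u_i|\gamma_i)\ge\kappa_i^2/m^2 .
\end{equation}
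Put
\[ F(\bu)=2^{-|p|}\prod_i\bar a_i(u_i|\gamma_{i-1}),\qquad
   F'(\bu)=2^{-|q|}\prod_i\bar b_i(u_i|\gamma_i). \]
Among the sequences with a given $p$, the element $\gamma_{i-1}$ depends
only on $u_1\ldots u_{i-1}$. Summing over $u_N$, then $u_{N-1}$, and so on,
shows that their products total at most $1$. Kraft's inequality now gives
$\sum_{\bu}F(\bu)\le1$. In the same way, using (c) and summing first over
$u_1$, we get $\sum_{\bu}F'(\bu)\le1$.

By Markov's inequality, both $F(\bu)$ and $F'(\bu)$ are at most
$2^{\delta}m^{-N}$ outside a fraction $2^{1-\delta}$ of the sequences.
For the remaining sequences (\ref{e.cs}) yields
\[ 2^{-|p|-|q|}m^{-2N}\prod_i\kappa_i^2\le F(\bu)F'(\bu)
   \le2^{2\delta}m^{-2N}. \]
\end{proof}

For Turing machines we use the following partitions. Cut each work tape
into blocks. Call two configurations {\em equivalent} if on every tape
their heads are in the same block and their contents agree outside that
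block. If the blocks are cubes of side $O(\ell)$, a class has at most
$2^{c\ell^d}$ members.

\begin{lemma}\label{l.tape}
For an on-line Turing machine with $d$-dimensional tapes and amortized time
$t$ there is a distribution on partitions with the following property.
For each $\bu\in\Sigma^N$ there are integers $j_i\ge0$ with
$\sum_i2^{j_i}\le3N$ and
\[ 2\log\kappa_i\ge\eta\big(c(2^{j_i}t)^d\big)-2j_i-c . \]
\end{lemma}

\begin{proof}
Choose $j\ge0$ with probability $2^{-j-1}$ and put $\ell=2^jt$. Use cubes
of side $2\ell$, and shift the grid by $0$ or $\ell$, independently and
with equal probability, in each coordinate of each tape.

Let request $i$ take $t_i$ steps, and let $j_i$ be the least $j\ge0$ with
$2^jt\ge t_i$. Then $2^{j_i}\le1+2t_i/t$, which gives the bound on the sum.
Suppose $j=j_i$. In each coordinate a head visits at most $\ell+1$
consecutive positions during the request, and at least one of the two
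shifts leaves these uncut. So with probability at least a positive constant
no head leaves its block. In that case $\gamma_{i-1}$ and $\gamma_i$ are
equivalent.
\end{proof}

\section{Trading Time for Energy}\label{s.tally}

Let $n\ge2$ be a power of two. The tally has $X=\{0,1\}^n$ and
$\Sigma=\{0,\ldots,n-1\}$, and $\pi_u$ flips bit $u$. Requests are written
in binary. Define
\[ \phi(z)=\log z+\log\log 2z\quad\mbox{for }z\ge1, \]
and $\phi(z)=0$ for $z<1$. This function is nondecreasing, and
$\phi(z/2)\ge\phi(z)-2$.

\begin{theorem}[Time-irreversibility trade-off]\label{t.tally}
(i) Let an on-line Turing machine with $d$-dimensional tapes keep the tally
in amortized time $t$, and use space $s$ on sequences of $N\ge\log n$
requests. For all but a fraction $2^{-N}$ of these sequences,
\[ E+s\ge N\big(\phi(n/t^d)-c\big). \]

(ii) There is one machine with linear tapes which, suitably initialized,
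keeps the tally in space $O(n\log^2n)$ and in any amortized time $t$ with
$c\log^2n\le t\le n$, such that on every sequence of $N$ requests
\[ E\le N\big(\phi(n/t)+c\big). \]
The table can be computed from its configuration in time $O(n\log^2n)$.
\end{theorem}

\subsection{The Lower Bound}

We need the largest eigenvalue of a small subgraph of the cube. Estimates
of this kind are known \cite{FT05,BLL18}. We include a proof of the form we
use.

\begin{lemma}\label{l.cube}
For the tally, $\eta(M)\ge\phi(n/M)-c$ for all $M\ge1$, with an absolute
constant $c$.
\end{lemma}

\begin{proof}
Put $z=n/(M+1)$. We may assume $z\ge2$, since $\eta\ge0$. As $P$ is
symmetric and nonnegative, $\|P_{A,B}\|\le\langle f,Pf\rangle$ for some
nonnegative unit vector $f$ supported on $A\cup B$. Let $Z$ be a random
table with distribution $f^2$. Its entropy is at most $M+1$.

Choose $u$ uniformly. Let $\beta\le1/2$ be the conditional probability of
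the less likely value of $Z_u$, given the other bits $Z_{-u}$. Grouping the
tables into pairs which differ in bit $u$ gives
\[ \langle f,Pf\rangle=2\,\Ex\sqrt{\beta(1-\beta)}\le2\,\Ex\sqrt\beta . \]
With $h$ the binary entropy function, the chain rule gives
\[ \Ex\,h(\beta)=\frac1n\sum_uH(Z_u|Z_{-u})\le\frac{H(Z)}n\le\frac1z . \]
Now $h(\beta)\ge\beta\log(1/\beta)\ge\beta$. If $\beta\le z^{-1/2}$, then
$\beta\le2h(\beta)/\log z$. Otherwise $\sqrt\beta\le z^{1/4}h(\beta)$.
Hence
\[ \Ex\sqrt\beta\le\sqrt{\frac2{z\log z}}+z^{-3/4}, \]
so that $\lambda(M)^2=O(1/(z\log2z))$. Finally, $z\ge n/(2M)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t.tally}(i).}
By Lemmas~\ref{l.tape} and~\ref{l.cube}, and since halving its argument
lowers $\phi$ by at most $2$,
\[ 2\log\kappa_i\ge\phi(n/t^d)-O(j_i+1). \]
The error terms sum to $O(N)$. Apply Theorem~\ref{t.basic} with
$\delta=N+1$, and use (\ref{e.q}). We may assume $E\le N\phi(n)$, since
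otherwise there is nothing to prove. Then $\log(E+1)=O(N)$, because
$N\ge\log n$. \hfill$\Box$\vspace{1ex}

Given the machine and the parameters, the exceptional sequences can be
enumerated, so each can be compressed by $N-O(1)$ bits. For large $N$ the
bound therefore holds for every Kolmogorov random sequence of requests.

The same proof applies to a machine with $M$ bits of internal memory and an
external store which it modifies during at most $\epsilon N$ of the
requests. With probability $1/2$ partition the configurations by the
contents of the store, and otherwise use a single class. This gives
$E+s\ge N((1-\epsilon)\phi(n/M)-c)$. So buffering of writes has an energy
cost, however the buffer is organized.

\subsection{The Upper Bound}

We use a theorem of Bennett \cite{Be73}.

\begin{lemma}\label{l.bennett}
Let $y\mapsto F_v(y)$ be one-to-one for each parameter $v$. Suppose that,
given $v$, this map and its inverse are computed by multitape machines in
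time $\tau\ge|v|+|y|+|F_v(y)|$. Then a reversible multitape machine
replaces $(v,y)$ by $(v,F_v(y))$ in time and space $O(\tau)$, and leaves
its other tapes blank.
\end{lemma}

Applied to $\pi_u$ itself, this keeps the tally in time $O(n)$ without
erasure.

\vspace{1ex}\noindent{\bf Proof of Theorem~\ref{t.tally}(ii).}
Take an integer $e$ with $0\le e\le\log n$, and put $K=n/2^e$. Split a
request into a high part of $\log K$ bits and a low part of $e$ bits.
A multiset of at most $K$ requests is encoded as follows, in the manner of
\cite{El74}. Go through the $K$ high parts in order. For each, list the low
parts of the members in increasing order, each preceded by a $1$, and then
write a $0$. Pad with zeros to length $K(e+2)$. The empty multiset is
encoded by zeros only.

The machine holds a table, a counter modulo $n$, a {\em buffer} of $K(e+2)$
bits, and a {\em journal} of $n/K$ fields of that length. All but the table
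are initially zero. The journal head rests at the first unused field.
On request $u$ the machine does the following.
\begin{enumerate}
\item Insert $u$ into the buffer and increment the counter.
\item If the counter is divisible by $K$, swap the buffer with the next
field of the journal.
\item If the counter is zero, apply all $n$ requests in the journal to the
table. Then erase the journal.
\end{enumerate}

Given $u$, insertion is one-to-one, and its inverse deletes one copy of
$u$. Either takes one scan, which counts off the closing zeros with a
binary counter and compares low parts. So by Lemma~\ref{l.bennett}, Step~1
is done reversibly in time $O(K(e+2)+\log n)$. Step~2 is reversible and
takes no longer. In Step~3 the requests are decoded, sorted by merging, and
applied in one sweep, in time $O(n\log^2n)$. Given the journal, this map on
tables is its own inverse, so Lemma~\ref{l.bennett} applies again. Steps~2
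and~3 do not change the counter, so their branches can be rejoined
reversibly.

The only erasure is that of the journal, which costs $n(e+2)$ bits after
every $n$ requests. The amortized time is at most
\[ c_1\big(n2^{-e}(e+2)+\log^2n\big). \]
The current state is found by applying the journal and the buffer to the
table as in Step~3.

Put $z=n/t$ and $e=\lceil\phi(z)\rceil+c_2$. Then
$e+2\le(c_2+5)\log2z$, and so
$n2^{-e}(e+2)\le(c_2+5)2^{-c_2}t$. For a large enough integer $c_2$, and
$t\ge c\log^2n$, the time is at most $t$. If this $e$ exceeds $\log n$,
use $e=\log n$, for which the time is $O(\log^2n)$.
\hfill$\Box$\vspace{1ex}

The machine saves energy by never recording the order in which the requests
in one buffer arrived. A longer buffer omits more of this information and
takes longer to scan.

\subsection{Trade-off Hierarchy}

Fix a bound on the size of machines which admits the machine just
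constructed. Let $e_n(t)$ be the infimum of the erasure rates of on-line
machines within this bound, with linear tapes and bounded memory, which
keep the tally in amortized time $t$. Letting $N$ grow in
Theorem~\ref{t.tally} gives the following.

\begin{corollary}
For $c\log^2n\le t\le n$,
\[ e_n(t)=\log(n/t)+\log\log(2n/t)\pm O(1). \]
Hence there are $\Omega(\log n)$ time bounds $t_1<t_2<\cdots\le n$, in
geometric progression, with $e_n(t_1)>e_n(t_2)>\cdots$. Erasure rate $O(1)$
requires amortized time $\Omega(n)$, while rate $\log n+2$ permits time
$O(\log^2n)$.
\end{corollary}

\section{Trading Rereading for Energy}

Now write the $N$ requests in cells $1,\ldots,N$ of a two-way read-only
tape, between end markers. During a {\em visit} the machine inspects one
cell for as long as it likes, and then moves left or right. As before, for
each cell content a visit acts one-to-one on pairs of configuration and
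garbage string, and space $s$ means that at most $2^s$ configurations occur
between visits. A {\em reversal} is a visit which leaves a cell on the side
where it entered. The machine starts on the left marker and halts on the
right marker, in a configuration which determines $x_N$.

\begin{theorem}\label{t.twoway}
Let such a machine, with linear work tapes, compute the tally. Suppose that
on all inputs of length $N$ it uses space $s$, at most $tN$ steps, at most
$vN$ visits and at most $R$ reversals. For all but a fraction $2^{-N}$ of
the inputs,
\[ E+c(R+1)(s+\log tN)\ge N\Big(\log\frac n{vt}-\log\log n-c\Big). \]
\end{theorem}

\begin{proof}
Let $\gamma_i$ be the crossing sequence \cite{He65} at boundary $i$, that
is, the list of configurations in which the head moves between cells $i$
and $i+1$. We make these into a trace.

Suppose the inputs $yz$ and $y'z'$, with $|y|=|y'|=i$, have the same
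$\gamma_i$. By cutting and pasting, the runs on $yz$ and $y'z$ end in the
same configuration, so they have the same $x_N$. Since $z$ acts as a
permutation, $y$ and $y'$ lead to the same $x_i$. This is (a).

The moves form at most $R+1$ {\em sweeps}, each in one direction. Let $p$
list for each sweep its direction, the interval of boundaries it crosses,
and its configuration at the leftmost of them. For a leftward sweep let $p$
also give the bits erased between its first and last moves. From $p$ and
$u_1\ldots u_i$ we recover $\gamma_i$ by running the rightward sweeps
forward and the leftward sweeps backward. This is (b). Define $q$ in the
mirror fashion to get (c). No erased bit is listed twice, so with
self-delimiting encodings
\[ |p|+|q|\le E+O((R+1)(s+\log tN)). \]

With probability $1/2$ use the partition with one class, so that
$\kappa_i\ge1/2$ always. Otherwise cut the work tapes into blocks of length
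$\ell=t\log n$ at a uniformly random offset. Call two crossing sequences
equivalent if they have equal length and corresponding entries are
equivalent.

Let cell $i$ receive $v_i\ge1$ visits, lasting $t_i$ steps in all. The
probability that some work head changes block during these visits is at
most $c_1t_i/\ell$, where $c_1$ is the number of work tapes. Call $i$
{\em good} if $c_1t_i/\ell\le1/2$ and there is no reversal at cell $i$.
For good $i$, corresponding entries of $\gamma_{i-1}$ and $\gamma_i$ are
the two ends of one visit. Hence $\kappa_i\ge1/(4\lambda(c\ell v_i))$, and
Lemma~\ref{l.cube} gives
\[ 2\log\kappa_i\ge\log\frac n{\ell v_i}-O(1). \]
For any other $i$ this inequality fails by at most $\log n$, and there are
at most $R+2c_1N/\log n$ such $i$. By concavity of the logarithm,
\[ \sum_i2\log\kappa_i\ge N\log\frac n{\ell v}-R\log n-O(N). \]
Since $x_N$ takes at least $n$ values, $s\ge\log n$. Apply
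Theorem~\ref{t.basic} with $\delta=N+1$.
\end{proof}

Neither $R$ nor $v$ can be dropped from the bound. Let $N\ge n$. A machine
can copy $n$ requests, apply them as a batch, and walk back over the input
to cancel the copies. It erases nothing and has $t=O(\log^2n)$, using
$O(N/n)$ reversals. Alternatively it can make $v$ passes, and in each pass
serve only the requests for one part of the table, of size $n/v$. It erases
nothing and has $t=O(n/v+v\log n)$.

\section{Physical Devices}

The proof of Theorem~\ref{t.tally} used tapes only to bound the amount of
memory which a request can reach. We now assume such a bound directly.

A {\em device} is a quantum system $C\otimes D$ of dimension at most $2^s$.
Its {\em interface} $C$ has dimension at most $2^M$, for an integer
$M\ge1$. Classical and randomized devices are special cases. The requests
are independent and uniform. The effect of round $i$ on the device is a
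channel on $CD$ which does not depend on the request, followed by a channel
on $C$ alone which depends on $u_i$. The device has {\em error} $\epsilon$
if after each round some measurement of $CD$ yields $x_i$ with probability
at least $1-\epsilon$.

For example, take a $d$-dimensional lattice with a bounded number of qubits
per site and gates between neighbours. Suppose the request controls the
gates at one site during the last $t$ steps of the round. All gates outside
the future light cone of these can be performed first, and the others act
within distance $t$ of that site. So $M=O(t^d)$. The earlier part of the
round may be arbitrarily long.

We assume {\em Landauer's principle} in the following form. For a fixed
request, the mean heat produced in a round is an affine function of the
initial state $\rho$. It is at least $kT\ln2\,(S(\rho)-S(\rho'))$, where
$\rho'$ is the final state and $S$ is the von Neumann entropy in bits. This
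is a theorem if each round is a unitary interaction with a fresh thermal
reservoir \cite{RW14}.

\begin{theorem}[Locality and heat]\label{t.phys}
Consider a reversible task, and let $1\le L\le(\log(1/\theta_r)-2M)/r$ for
some $r$. Under Landauer's principle, the mean heat produced in $N$ rounds
by a device with error $\epsilon$ is at least $kT\ln2\,(NL'-s)$, where
\[ L'=L\ \mbox{ if }\epsilon=0,\qquad
   L'=(1-5\sqrt\epsilon)L-\log L-2\ \mbox{ in general}. \]
For the tally with $n\ge8M$ one may take $L=\log(n/4M)$.
\end{theorem}

\begin{proof}
We use standard facts about relative entropy and fidelity, see \cite{Wi17}.
Let $\rho_i$ be the state after round $i$, and $\rho_{i,u}$ that state given
$u_i=u$. Put
\[ \chi_i=S(\rho_i)-\Ex_uS(\rho_{i,u})=\Ex_uS(\rho_{i,u}\|\rho_i). \]
The state before the round does not depend on $u_i$. So in units of
$kT\ln2$ the mean heat of the round is at least
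$\chi_i+S(\rho_{i-1})-S(\rho_i)$. The entropies telescope, and it suffices
to prove $\chi_i\ge L'$.

Fix $i$. Let $\rho^{u,x}$ be the state after the round given $u_i=u$ and
$x_{i-1}=x$, multiplied by the probability of $x$. Its marginal
$\sigma^x=\Tr_C\rho^{u,x}$ does not depend on $u$. Let $\{\Pi_y\}$ be the
measurement which reads $x_i$, and $\epsilon_u$ its error given $u_i=u$.
Put
\[ \sigma^{u,x}=\Tr_C\big(\Pi_y^{1/2}\rho^{u,x}\Pi_y^{1/2}\big),
   \qquad y=\pi_u(x). \]
The gentle measurement lemma gives
\begin{equation}\label{e.gentle}
\sum_x\|\sigma^{u,x}-\sigma^x\|_1\le2\sqrt{\epsilon_u}.
\end{equation}
Fix a request $v$ with $\epsilon_v\le\epsilon$, and put
$f(x)=(\sigma^{v,x})^{1/2}$. We regard Hermitian operators on $D$ as
vectors, with inner product $\Tr AB$.

\begin{claim}\label{c.small}
$\|\sum_xf(x)\|\le2^M$.
\end{claim}

\begin{proof}
For a suitable state $\omega$ on $D$, the norm equals
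$\sum_x\Tr f(x)\omega^{1/2}$. Each term is at most the fidelity
$\|f(x)\omega^{1/2}\|_1$. Let $\psi_x$ purify $\rho^{v,x}$, and write
$\Pi=\Pi_{\pi_v(x)}$. Then $\Pi^{1/2}\psi_x$ purifies $\sigma^{v,x}$.
By Uhlmann's theorem the fidelity is
$|\langle\omega_x,\Pi^{1/2}\psi_x\rangle|$, for a unit vector $\omega_x$
whose marginal on $D$ is $\omega$.

Any state on $CD$ with marginal $\omega$ is at most
$2^M\,{\bf 1}_C\otimes\omega$. Hence
$\|\Pi^{1/2}\omega_x\|^2\le2^M\Tr\Pi({\bf 1}_C\otimes\omega)$. As $x$
varies the operators $\Pi$ sum to the identity, so these squares sum to at
most $4^M$. Since $\sum_x\|\psi_x\|^2=1$, Cauchy-Schwarz finishes the proof.
\end{proof}

Consider the channel which performs the measurement, records the outcome
and discards $C$:
\[ \rho\mapsto\sum_y|y\rangle\langle y|\otimes
   \Tr_C(\Pi_y^{1/2}\rho\,\Pi_y^{1/2}). \]
Let $\tau_u$ be the image of $\rho_{i,u}$, and write the image of $\rho_i$
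as $\tau=\sum_y|y\rangle\langle y|\otimes g(y)^2$ with $g(y)\ge0$. By
monotonicity of relative entropy, $\chi_i\ge\Ex_uS(\tau_u\|\tau)$. Put
\[ \zeta_u=\sum_x|\pi_u(x)\rangle\langle\pi_u(x)|\otimes\sigma^{v,x}. \]
Lemma~\ref{l.return} and Claim~\ref{c.small} give
\begin{equation}\label{e.overlap}
\Ex_u\Tr\zeta_u^{1/2}\tau^{1/2}=\sum_{x,y}P(x,y)\Tr f(x)g(y)
\le(4^M\theta_r)^{1/(2r)}\le2^{-L/2}.
\end{equation}

If $\epsilon=0$, then $\tau_u=\zeta_u$. The inequality
$S(\tau_u\|\tau)\ge-2\log\Tr\tau_u^{1/2}\tau^{1/2}$ and convexity give
$\chi_i\ge L$.

In general we use the following inequality \cite{Au07}. If $A,B\ge0$ and
$Q$ projects onto the positive part of $A-B$, then
$\Tr A(1-Q)+\Tr BQ\le\Tr A^{1/2}B^{1/2}$. Take $A=\zeta_u$ and
$B=2^LL^{-2}\tau$, and call the projector $Q_u$. By (\ref{e.overlap}),
\[ \Ex_u\Tr\zeta_u(1-Q_u)\le1/L,\qquad
   \beta:=\Ex_u\Tr\tau Q_u\le L2^{-L}. \]
We have $\Tr\zeta_u\ge1-\epsilon$. Moreover $\tau_u$ dominates
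$\sum_x|\pi_u(x)\rangle\langle\pi_u(x)|\otimes\sigma^{u,x}$, which by
(\ref{e.gentle}) is within $2\sqrt{\epsilon_u}+2\sqrt\epsilon$ of $\zeta_u$
in trace norm. Therefore
\[ \alpha:=\Ex_u\Tr\tau_uQ_u\ge1-1/L-5\sqrt\epsilon . \]
By monotonicity and joint convexity, $\chi_i$ is at least the relative
entropy between coins of bias $\alpha$ and $\beta$. This is at least
\[ \alpha\log(1/\beta)-1\ge\alpha L-\log L-1
   \ge(1-5\sqrt\epsilon)L-\log L-2 . \]

For the tally, $(PP^{\top})^r$ is positive semidefinite, so its largest
entry is on the diagonal. It is the probability that $2r$ random requests
can be matched in equal pairs. Hence
\[ \theta_r\le1\cdot3\cdots(2r-1)\,n^{-r}\le(r/n)^r . \]
Take $r=M$.
\end{proof}

For the tally with $M\ge\log n+2$, the bound for $\epsilon=0$ is optimal up
to an additive $\log\log(2n/M)+O(1)$ bits per request. To see this, use the
method of Theorem~\ref{t.tally}(ii) with the buffer in $C$, and leave all
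steps except the insertion to the first part of the next round.

\section{Extreme Trade-offs}

\subsection{All or Nothing}

For the tally, heat falls gradually as time grows. For other tasks extra
time is almost useless until there is enough to traverse the whole state.
The {\em matrix task} has $X=SL_2(\mathbb Z/2^n)$ and two requests, which
multiply the state on the left by
\[ G_0=\begin{pmatrix}1&2\\0&1\end{pmatrix}\quad\mbox{or}\quad
   G_1=\begin{pmatrix}1&0\\2&1\end{pmatrix}. \]
Its input is an ordinary one-way binary tape.

\begin{theorem}
Consider on-line Turing machines with linear tapes and bounded memory.

(i) The matrix task can be kept in time $O(n)$ without erasure, and in
amortized time $(\log n)^{O(1)}$ at erasure rate $1$.

(ii) For large $n$ and $z=n/t\ge2$, every machine which keeps it in
amortized time $t$ has erasure rate at least $1-c(\log z)/\sqrt z$.
\end{theorem}

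\begin{proof}
(i) A request and its inverse take a few additions, so the first assertion
follows from Lemma~\ref{l.bennett}. For the second, record $n$ requests.
Their product is computed in time $n(\log n)^{O(1)}$ by a balanced tree of
fast multiplications, and its inverse is its adjugate. Apply the product to
the state by Lemma~\ref{l.bennett}, and erase the $n$ recorded bits.

(ii) Put $B=\lceil\sqrt z\,\rceil$, and regard a block of $B$ requests as a
single request, served in amortized time $Bt$. Let $\eta$ and $\theta_r$
refer to this new task, with $r=\lfloor n/(8B)\rfloor$.

Over the integers $G_0,G_1$ generate a free group. A nonempty reduced word
of length at most $n/2$ has entries of absolute value at most $3^{n/2}$, so
it is not the identity modulo $2^n$ either. This is the argument of
\cite{Ma82}. Thus distinct elements of length at most $2rB$ remain distinct
modulo $2^n$, and $\theta_r$ may be computed in the free group.

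Haagerup's inequality \cite{Ha79} says that convolution by a function $f$
supported on the reduced words of length $B$ has norm at most
$(B+1)\|f\|_2$. For the uniform distribution on the $2^B$ blocks this gives
$\theta_r\le((B+1)^22^{-B})^r$. By Lemma~\ref{l.return},
\[ \eta(M)\ge B-2\log(B+1)-M/r . \]
Since $Bt/r=O(1)$, Lemma~\ref{l.tape} yields
$2\log\kappa_i\ge B-O(\log B)-O(2^{j_i})$. Over $N$ blocks these bounds sum
to $N(B-O(\log B))$. Apply Theorem~\ref{t.basic} with $\delta=2$, use
(\ref{e.q}), divide by $NB$, and let $N$ grow.
\end{proof}

\subsection{Random Access}

Random access removes the gap for the tally, but not for most tasks.
A {\em cell-probe machine} has $2^w$ cells of $w$ bits. For each request
$u$ it has a decision tree which reads and rewrites cells adaptively. Only
these probes count as time. The tree defines a map $\sigma_u$ on memory
contents, which may be partial. The machine is {\em erasure-free} if each
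$\sigma_u$ is one-to-one on its whole domain, as it is when the program
consists of reversible instructions.

Let $\log n\le w\le n/100$. Any reversible task with $2^n$ states and four
requests can be kept with $O(1)$ amortized probes at erasure rate $2$:
record $n$ requests, then read the record and the state, write the new
state, and erase the record. It can also be kept without erasure at
$O(n/w)$ probes, by rewriting the state each time.

\begin{theorem}
Let the four permutations be chosen independently and uniformly. With
probability tending to $1$ as $n\to\infty$, every erasure-free cell-probe
machine with $\log n\le w\le n/100$ which keeps the task has amortized time
$\Omega(n/w)$.
\end{theorem}

\begin{proof}
Write $V=2^n$, $J=\lceil V^{1/10}\rceil$ and $\tau=\lfloor n/(20w)\rfloor$,
and let $n$ be large. The memory has $s=w2^w\le V^{1/50}$ bits. By
\cite{Fr08}, with probability tending to $1$ the graph of the task is an
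expander: for an absolute constant $h>0$,
\begin{equation}\label{e.exp}
\sum_u|\pi_u(A)\setminus A|\ge h|A|\quad\mbox{whenever }|A|\le V/2 .
\end{equation}
Suppose such a task is kept without erasure in amortized time at most
$\epsilon\tau$, where $\epsilon=\min(1/20,h/80)$. We show that this is
unlikely.

Define a graph on all memory contents, with an edge labelled $u$ from $z$
to $\sigma_u(z)$ if this step takes at most $\tau$ probes. A vertex has at
most one incoming and one outgoing edge with each label. Degrees count
edge-ends in both directions.

Each $\sigma_u$ permutes the finite set $W$ of reachable contents. Being
one-to-one, it maps nothing else into $W$. So $W$ is a union of components
of the graph. Random requests define an irreducible doubly stochastic chain
on $W$, and its time averages tend to the uniform distribution. By Markov's
inequality, at most a fraction $\epsilon$ of the pairs in $W\times\Sigma$
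take more than $\tau$ probes. Hence some component $Z\subseteq W$ has at
least $4(1-\epsilon)|Z|$ edges.

Repeatedly delete vertices of degree at most $2$ from $Z$, and call what
remains $Z'$. Counting edges gives
$4(1-\epsilon)|Z|\le2(|Z|-|Z'|)+4|Z'|$, so $|Z'|\ge(1-2\epsilon)|Z|$.

\begin{claim}\label{c.spread}
If $A\subseteq X$ and $|A|\le V/10$, then $\xi(z)\in A$ for at most half of
the vertices $z$ of $Z'$.
\end{claim}

\begin{proof}
Let $\nu$ be the distribution of $\xi(z)$ for uniform $z\in Z$. At most
$4\epsilon|Z|$ edges are missing, so
$\sum_u\|\nu\circ\pi_u^{-1}-\nu\|_1\le8\epsilon$. Apply (\ref{e.exp}) to
the sets $\{x:\nu(x)>a\}$ and integrate over $a\ge2/V$. This gives
$\sum_x\max(\nu(x)-2/V,0)\le8\epsilon/h\le1/10$. Therefore
$\nu(A)\le3/10$, while $|Z'|\ge9|Z|/10$.
\end{proof}

Each $z\in Z'$ lies in a connected subgraph $Y_z$ of $Z'$ with at most
$\ell=6(s+2)$ edges, in which all degrees are at least $2$ and $z$ has
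degree at least $3$. Indeed, take an edge-end at $z$. At least $2^{s+1}$
non-backtracking walks of length $s+2$ begin with it, so two of them end at
the same vertex. Remove their common final segment. Do this for three
edge-ends at $z$, and take the union.

The graph $Z'$, and a fixed choice of the $Y_z$, are determined by $w$, the
four trees cut off at depth $\tau$, and one vertex of $Z$. These data have
a description of $O(wV^{1/20})+s\le J$ bits which does not mention the
task. Fix such data, and draw $z_1,\ldots,z_J$ independently and uniformly
from $Z'$. Let $\cal F$ be the following event: there are label-preserving
homomorphisms $\psi_j$ from $Y_{z_j}$ to the graph of the task, such that
each $\psi_j(z_j)$ lies outside the images of $\psi_1,\ldots,\psi_{j-1}$.

If the data arise as above from a machine for the task, then restrictions
of $\xi$ are homomorphisms. Since $J\ell\le V/10$, Claim~\ref{c.spread}
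shows that $\cal F$ has probability at least $2^{-J}$ over the draws.

\begin{claim}\label{c.rare}
For fixed draws, $\cal F$ has probability at most $V^{-J/2}$ over the task.
\end{claim}

\begin{proof}
We use the exposure method of \cite{BS87}. Fix the states $\psi_j(z_j)$, in
one of $V^J$ ways. In stage $j$ explore $Y_{z_j}$ from $z_j$, revealing
edges of the task as they are needed. Call a newly revealed edge a
{\em coincidence} if it leads to a state already seen. Given the past, this
has probability at most $2J\ell/V$.

Suppose $\cal F$ holds with these starting states, and let $U$ be the set
of states first seen in stage $j$, including $\psi_j(z_j)$. The edge-ends
at a vertex of $Y_{z_j}$ differ in label or direction, so they have
distinct images. Thus in the image every state of $U$ has degree at least
$2$, and one has degree at least $3$. So at least $|U|+1$ edges are
revealed in the stage, of which only $|U|-1$ lead to new states. Every
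stage therefore has at least two coincidences. The probability of $\cal F$
is at most
\[ V^J\big(\ell^2(2J\ell/V)^2\big)^J=(4J^2\ell^4/V)^J\le V^{-J/2}. \]
\end{proof}

Comparing the two estimates, given data can arise for at most a fraction
$2^JV^{-J/2}$ of the tasks. There are at most $2^J$ choices of data, and
$4^JV^{-J/2}$ tends to $0$.
\end{proof}

The last theorem names no explicit task and allows no erasure at all. We do
not know an explicit reversible task with a polynomial trade-off under
unit-cost random access.

\end{document}
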